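# The Memory Cost of Restoring Positive Semidefiniteness to a Thresholded Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory Efficient Kernel Approximation (MEKA) saves space by discarding the small blocks of a link matrix, and its output can be indefinite. The standard repairs either fill in the discarded blocks or shift the whole spectrum. We determine how well any repair can do in the worst case. Suppose that the exact link matrix has condition number at most $\kappa$, and that keeping $s\ge3$ off-diagonal blocks per row causes negligible Frobenius error. If $\kappa\le\big(\frac{\sqrt{s-1}+1}{\sqrt{s-1}-1}\big)^2$, positivity can be restored with negligible error and no new blocks. For every larger fixed $\kappa$, the worst-case error of the best positive semidefinite matrix with $D$ blocks per row is
$$\Theta\Big(\frac{D^{-\tau}}{\log D}\Big),\qquad \tau=\frac{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{\log(s-1)},$$
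and a Chebyshev polynomial attains it. With no bound on $\kappa$, error $\epsilon$ can require $\exp(\Omega(\epsilon^{-2/7}))$ blocks per row. For specially constructed shift-invariant kernels and $s\ge11$, the lower bound with $\kappa=4$ survives reclustering, new bases, a diagonal shift and a low-rank correction. That bound also holds for Gaussian and Laplacian kernels when error is measured relative to the kernel matrix minus a constant. The lower bounds use a very large number of clusters.

**Keywords:** kernel approximation, thresholding, positive semidefinite matrices, lower bounds

## 1. Introduction

Kernel machines on large data sets work with a compressed form of the $n\times n$ kernel matrix $G$. The MEKA method of Si, Hsieh, and Dhillon (2017) splits the data into $c$ clusters, computes a rank-$k$ basis for each, and returns $WLW^T$. Here $W$ is block diagonal and the *link matrix* $L$ has $c^2$ blocks of size $k\times k$. Blocks that join distant clusters are set to zero. If $s$ off-diagonal blocks survive in each row, the cost of the link matrix drops from $c^2k^2$ to $(s+1)ck^2$.

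However, the result need not be positive semidefinite (PSD), and then the training problem may not be convex. Si et al. (2017, Section 7.1) offer two remedies for indefiniteness. The first removes the negative eigenvalues of the link matrix, which is accurate but in general destroys its sparsity. The second adds a multiple of the identity, which preserves sparsity but moves every eigenvalue in order to correct a few. One would like a repair that is about as accurate as the first and about as sparse as the second.

In this paper we show that in general there is none, and we find the exact trade-off when the thresholding error is small. For fixed $s$ and a fixed bound $\kappa$ on the condition number, there is a threshold $\kappa_*(s)$. Below it, positivity costs no memory. Above it, the optimal worst-case error with $D$ blocks per row has order $D^{-\tau}/\log D$, however small the thresholding error was. The exponent $\tau$ is the logarithmic convergence rate of Chebyshev iteration divided by the logarithmic growth rate of the $s$-regular tree. For $s=11$ and $\kappa=100$ it is about $0.087$, so asymptotically each halving of the error multiplies the link memory by more than 2000.

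The lower bound allows any sparsity pattern and unlimited computation. We also extend it from link matrices to kernel matrices, where the repair may discard the original clusters and bases.

Section 2 reviews related work, and Section 3 states the main theorem. Section 4 gives the repairs and Section 5 proves the lower bound. Section 6 constructs the kernel examples, and Section 7 discusses what remains open.

## 2. Related Research

**Repairing indefinite approximations.** Removing the negative eigenvalues gives the nearest PSD matrix in Frobenius norm (Higham, 1988). Heilig, Münch, and Schleif (2021) study the indefiniteness of MEKA and correct it by an estimated spectral shift. In statistics, sparse PSD matrices are obtained by tapering (Furrer, Genton, and Nychka, 2006) or by constrained $\ell_1$ penalization (Xue, Ma, and Zou, 2012). These works analyze particular procedures.

**Obstructions to thresholding.** Guillot and Rajaratnam (2012) show that zeroing entries preserves positive definiteness only in special situations. Damase and Pascoe (2026) show that entrywise soft-thresholding rules that preserve positivity can be forced to shrink the remaining correlations severely. These are the closest negative results that we know. They concern entrywise maps, whereas our bound covers every PSD matrix with a given number of nonzero blocks. We know of no earlier matching bounds for that problem.

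**Sources of our tools.** Chebyshev approximation, with the ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, is the classical way to show that functions of sparse matrices are nearly sparse (Demko, Moss, and Smith, 1984). Our graphs are the homology covers of Arzhantseva, Guentner, and Špakula (2012). Our dual certificate is built from the positive definite functions of Haagerup (1979) and the spherical functions of a tree (Figà-Talamanca and Nebbia, 1991). Okayasu (2014) uses the decay rates of such functions to distinguish completions of the free group algebra. Matrices with vanishing entries and nonvanishing norm are known in coarse geometry as ghosts (Roe and Willett, 2014), and the discarded part of our link matrix is of this kind.

## 3. Preliminaries and Motivation

If $W$ has orthonormal columns, the exact link matrix is $W^TGW$. In kernel ridge regression only the sum of the link matrix and the ridge has to stay PSD, so any ridge may be included in $L$. After scaling, we assume that the spectrum of $L$ lies in $[\lambda,1]$, where $\lambda=1/\kappa\in[0,1)$.

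For an $N\times N$ matrix let $\|X\|=\|X\|_F/\sqrt N$. The spectral norm is written $\|X\|_2$. Since $\lambda\le\|L\|\le1$, a lower bound in this norm is a lower bound on relative Frobenius error, and for fixed finite $\kappa$ the two errors are equivalent.

Call a pair $(L,S)$ of symmetric matrices with $c\times c$ blocks of size $k$ an *$\eta$-instance* if

- the spectrum of $L$ lies in $[\lambda,1]$;
- each block row of $S$ has at most $s$ nonzero off-diagonal blocks;
- $\|S-L\|\le\eta$.

Thus $\eta$ accounts for both thresholding and sampling. The worst-case error of the best repair is
$$\mathcal E(\eta,D)=\sup_{(L,S)}\ \inf\big\{\|P-L\|:\ P\succeq0,\ P\text{ has at most }Dc\text{ nonzero blocks}\big\},$$
where the supremum is over $\eta$-instances with any $c$ and $k$. Put
$$q=s-1,\qquad \theta=\log\frac{1+\sqrt\lambda}{1-\sqrt\lambda},\qquad \tau=\frac{\theta}{\log q},\qquad \kappa_*=\Big(\frac{\sqrt q+1}{\sqrt q-1}\Big)^2 .$$
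Then $\kappa>\kappa_*$ exactly when $\tau<1/2$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $s$ and $\kappa$.

**Theorem 1** *Let $s\ge3$ and $D\ge s+1$ be integers, and let $0<\eta\le1$.*

*(a) If $\kappa<\kappa_*$, then $\mathcal E(\eta,D)\le C\eta$. If $\kappa=\kappa_*$, then $\mathcal E(\eta,D)\to0$ as $\eta\to0$.*

*(b) If $\kappa_*<\kappa<\infty$, then*
$$\frac1C\,\frac{D^{-\tau}}{\log D}\ \le\ \mathcal E(\eta,D)\ \le\ C\Big(\frac{D^{-\tau}}{\log D}+\eta^{\tau/4}\Big).$$
*In particular, $\mathcal E(\eta,D)=\Theta(D^{-\tau}/\log D)$ for $\eta\le D^{-5}$.*

*(c) If $\kappa=\infty$, then $\mathcal E(\eta,D)\ge C^{-1}(\log D)^{-7/2}$. If also $\eta\le D^{-5}$, then $\mathcal E(\eta,D)\le C(\log D)^{-2}$.*

The proof is completed in Section 5.3. To see where the threshold comes from, let $A$ be the adjacency matrix of a bipartite $s$-regular graph with no short cycles. Nearly all its eigenvalues are close to $[-2\sqrt q,2\sqrt q]$, but the smallest is $-s$. The increasing affine map that takes this interval to $[\lambda,1]$ sends $-s$ below zero exactly when $\kappa>\kappa_*$. The exponent $\tau$ comes from eigenvalues that land only just below zero, and we will need a special graph to supply them.

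We use the affine map
$$y(x)=\frac{1+\lambda-2x}{1-\lambda},$$
which takes $[\lambda,1]$ onto $[-1,1]$. We have $y(0)=\cosh\theta$ and $\frac{1-\lambda}2\sinh\theta=\sqrt\lambda$. We also use the inequality
$$\|f(X)-f(X')\|\le \mathrm{Lip}(f)\,\|X-X'\| \tag{1}$$
for symmetric $X,X'$, where the Lipschitz constant is taken on an interval containing both spectra. It follows from $\|f(X)-f(X')\|_F^2=\sum_{i,j}(f(x_i)-f(x_j'))^2(u_i^Tu_j')^2$, where $(x_i,u_i)$ and $(x'_j,u'_j)$ are the eigenpairs.

## 4. Polynomial Repair of the Link Matrix

All our repairs are computed from $S$ without access to $L$. They begin by truncating the singular values of each block of $y(S)$ at 1. This projects each block onto a convex set containing the corresponding block of $y(L)$. It preserves symmetry, creates no off-diagonal block, and does not increase $\|S-L\|$. Throughout this section we may therefore assume
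$$\|y(S)\|_2\le s+1,\qquad\text{and hence}\qquad \|S\|_2\le s. \tag{2}$$
A polynomial of degree $r$ in $S$ has at most $1+s(1+q+\dots+q^{r-1})\le3q^r$ nonzero blocks per block row.

### 4.1 The Chebyshev Repair

Let $T_r$ be the Chebyshev polynomial of degree $r$, and set
$$\beta_r=\frac{1-\lambda}{2T_r'(\cosh\theta)}=\begin{cases}\sqrt\lambda/(r\sinh r\theta),&\lambda>0,\\ 1/(2r^2),&\lambda=0.\end{cases}$$

**Theorem 2** *For every $\eta$-instance and every even $r\ge2$, the matrix*
$$P=S+\beta_r\big(I+T_r(y(S))\big)$$
*is PSD, has at most $3q^r$ nonzero blocks per block row, and satisfies $\|P-L\|\le2\beta_r+q^{3r}\eta$.*

**Proof** Let $e(x)=\beta_r(1+T_r(y(x)))$. Since $r$ is even, $e\ge0$ on $\mathbb R$. For $x<0$, convexity of $T_r$ on $[1,\infty)$ gives
$$e(x)\ge\beta_r\,T_r'(\cosh\theta)\,\frac{2|x|}{1-\lambda}=|x|.$$
Hence $x+e(x)\ge0$ everywhere, and $P\succeq0$.

Write $P-L=(S-L)+e(L)+(e(S)-e(L))$. The middle term has norm at most $2\beta_r$. By (1) and (2), the last term has norm at most
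$$\frac{T_r'(s+1)}{T_r'(\cosh\theta)}\,\eta\le(2s+2)^{r-1}\eta,$$
because $r^2\le T_r'(z)\le r(2z)^{r-1}$ for $z\ge1$. The claim follows from $2s+2\le q^3$. ■

The three-term recurrence computes $P$ in $O(sq^rck^3)$ operations, with no eigendecomposition of the whole link matrix.

### 4.2 Repair without Fill-in

**Theorem 3** *For every $\eta$-instance and every even $r\ge2$, there is a PSD matrix $P$ whose off-diagonal blocks vanish wherever those of $S$ do, with*
$$\|P-L\|\le C_r\eta+\delta_r,\qquad \delta_r=\frac{1-\lambda}{2}\max\Big\{0,\ \cosh\Big(\frac{\log q}2+\frac3r\Big)-\cosh\theta\Big\}.$$
*Here $C_r$ depends only on $r$, $s$ and $\kappa$.*

**Proof** Let $Y=y(S)$, $T=T_r(Y)$ and $T^0=T_r(y(L))$. Then $\|T^0\|_2\le1$, and $\|T-T^0\|\le C_r\eta$ by (1).

Let $\Pi$ be the block-diagonal orthogonal projection that removes, in each cluster, the left singular vectors of the corresponding block row of $T$ whose singular values exceed 2. By Weyl's inequality, the same block row of $T-T^0$ has at least as many singular values exceeding 1. Therefore $\operatorname{rank}(I-\Pi)\le\|T-T^0\|_F^2$, and
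$$\|S-\Pi S\Pi\|\le2s\,\|T-T^0\|. \tag{3}$$

Each block row of $\Pi T$ has spectral norm at most 2, and each block column has at most $3q^r$ nonzero blocks. Summing over block rows gives $\|\Pi Tz\|_2^2\le12q^r\|z\|_2^2$ for every vector $z$.

The function $\Psi(x)=T_r(\max\{x,1\})$ is convex and at most $T_r(x)+2$. For a unit vector $z$ in the range of $\Pi$, Jensen's inequality gives
$$\Psi(z^TYz)\le z^TTz+2\le\sqrt{12}\,q^{r/2}+2\le5q^{r/2}.$$
Since $T_r(\cosh u)\ge e^{ru}/2$, it follows that $z^TYz\le\cosh(\frac12\log q+\frac3r)$. Thus
$$z^TSz=\tfrac{1-\lambda}2(\cosh\theta-z^TYz)\ge-\delta_r .$$
So $P=\Pi S\Pi+\delta_rI$ is PSD and has the required pattern, and (3) bounds its error. ■

### 4.3 Matching the Thresholding Error

Theorem 2 amplifies $\eta$. A bounded polynomial avoids this, at the price of a worse exponent.

**Theorem 4** *If $\kappa<\infty$ and $0<\eta\le1$, then $\mathcal E(\eta,D)\le3\eta$ whenever $D\ge(2s/\eta)^{C}$.*

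**Proof** For $x\in[-s,s]$, let $B(x)$ be the probability that a binomial variable with parameters $r$ and $(1+x/s)/2$ is at least $r(\frac12+\frac{\lambda}{8s})$. This is a polynomial of degree at most $r$. Put $\nu=\exp(-r\lambda^2/(32s^2))$. By Hoeffding's inequality, $B(x)\le\nu$ for $x\le0$ and $B(x)\ge1-\nu$ for $x\ge\lambda/2$.

Hence $p(x)=xB(x)+s\nu$ is nonnegative on $[-s,s]$, and there
$$|p(x)-x|\le\operatorname{dist}(x,[\lambda,1])+2s\nu.$$
Applying (1) to the distance function gives $\|p(S)-L\|\le2\eta+2s\nu$. Take $r=\lceil32s^2\kappa^2\log(2s/\eta)\rceil$. ■

For $\kappa_*<\kappa<\infty$, Theorem 1(b) shows that $D\ge\eta^{-1/\tau+o(1)}$ is necessary for error $3\eta$ as $\eta\to0$. Preserving the accuracy of thresholding therefore takes polynomial fill-in, and the degree of the polynomial is at least of order $\sqrt\kappa\log s$.

## 5. The Lower Bound

We take $k=1$. The plan is to find a PSD matrix $Z$ that has negative inner product with $S$ and little Frobenius mass on every sparse set of entries. A repair must cancel this inner product, and a sparse repair can do so only if it is large.

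### 5.1 The Graphs

Let $\Gamma_0=(V,E)$ be a finite connected $s$-regular graph of girth greater than $g$. Such a graph exists for every $g$ (Erdős and Sachs, 1963). Identify edge sets with vectors $x\in\mathbb F_2^E$, and let $\partial x\in\mathbb F_2^V$ be the set of vertices of odd degree in $x$. Fix $u_0\in V$.

The vertices of $\Gamma_g$ are the vectors $x$ such that $\partial x=u_0+u$ for some $u\in V$. This $u$ is unique, and we call it $\pi(x)$. Join $x$ to $x+e$ for each edge $e$ at $\pi(x)$. Since $\pi(x+e)$ is the other end of $e$, this defines an $s$-regular graph. Let $c_g$ be its number of vertices, $A$ its adjacency matrix, and $h(x,x')=|x+x'|$ the Hamming distance.

The following facts are known (Arzhantseva et al., 2012; McKay, 1981). We include the short proofs.

**Lemma 5** *(i) The endpoints of a non-backtracking walk of length $j\le g$ in $\Gamma_g$ have Hamming distance $j$.*

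*(ii) Vertices at Hamming distance $j\le g$ are joined by a non-backtracking walk of length $j$.*

*(iii) If $f$ is continuous on $[-s,s]$ and vanishes on $[-2\sqrt q,2\sqrt q]$, then the largest Euclidean row norm of $f(A)$ tends to 0 as $g\to\infty$.*

**Proof** (i) The walk projects to a non-backtracking walk in $\Gamma_0$, whose edges are distinct by the girth condition.

(ii) The edge set $x+x'$ is a forest with at most two vertices of odd degree. So it is empty or is a path from $\pi(x)$ to $\pi(x')$. Adding its edges to $x$ in order gives the walk.

(iii) The squared norm of row $x$ is $\int f^2d\nu_x$, where $\nu_x$ is the spectral measure of $A$ at $x$. By (i), the number of closed walks of even length $j\le g$ at $x$ is the same as in the $s$-regular tree. The adjacency operator of that tree has norm $2\sqrt q$, so $\int z^jd\nu_x(z)\le(2\sqrt q)^j$. By Markov's inequality, the mass of $\nu_x$ outside any neighborhood of $[-2\sqrt q,2\sqrt q]$ tends to 0, uniformly in $x$. ■

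Define
$$S_g=\frac{1+\lambda}2I+\frac{1-\lambda}{4\sqrt q}A, \tag{4}$$
and obtain $L_g$ by moving each eigenvalue of $S_g$ to the nearest point of $[\lambda,1]$. Lemma 5(iii) gives $\|L_g-S_g\|\to0$. So for every $\eta>0$, the pair $(L_g,S_g)$ is an $\eta$-instance once $g$ is large. Keeping only the entries of $L_g$ on the pattern of $S_g$ gives an error that is no larger, so the example needs no sampling error.

### 5.2 A Dual Certificate

Assume $\kappa>\kappa_*$. Fix $t$ with $\theta<t<\frac12\log q$, and put
$$\xi=\frac{e^t}{\sqrt q}<1,\qquad \omega=1-e^{-2t},\qquad \delta=\frac{1-\lambda}2(\cosh t-\cosh\theta).$$

**Lemma 6** *For each integer $r\ge1$ and all sufficiently large $g$, there is a PSD matrix $Z$ with*
$$|Z_{xx'}|\le\xi^{\min\{h(x,x'),\,r\}}\quad\text{for all }x,x',\qquad \langle Z,S_g\rangle\le-\tfrac34\,\omega\delta\,c_g .$$

**Proof** We first work on the $s$-regular tree. Consider a matrix whose entries are a function $\psi$ of the distance. Multiplying it on either side by the adjacency matrix replaces $\psi$ by $\mathcal A\psi$, where
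$$(\mathcal A\psi)(0)=s\psi(1),\qquad(\mathcal A\psi)(j)=\psi(j-1)+q\psi(j+1)\quad(j\ge1).$$
Let $\mu=2\sqrt q\cosh t$ and $\zeta=e^{-t}/\sqrt q$. For $z\in\{\xi,\zeta\}$ we have $\mu=qz+1/z$. So $\mu-\mathcal A$ maps the sequence $(z^j)$ to the sequence that equals $1/z-z>0$ at $j=0$ and vanishes elsewhere.

Put $\psi_0(j)=\xi^j$ and $\psi_i=(\mathcal A/\mu)^i\psi_0$. The operator $\mathcal A$ preserves pointwise inequalities, and $\psi_1\le\psi_0$. Hence the $\psi_i$ are nonnegative and decrease pointwise in $i$. The sequence
$$\varphi(j)=\xi^j-\frac{1/\xi-\xi}{1/\zeta-\zeta}\,\zeta^j$$
satisfies $\mathcal A\varphi=\mu\varphi$ and $\varphi\le\psi_0$, so $\varphi\le\psi_i$ for every $i$. Using $q\xi\zeta=1$, we obtain
$$\lim_i\psi_i(0)\ \ge\ \varphi(0)=\frac{s(\xi-\zeta)}{q\xi-\zeta}\ \ge\ 1-\frac\zeta\xi=\omega .$$
We can therefore fix $\ell$, independently of $g$, such that
$$\frac{1-\lambda}2\Big(\psi_{2\ell}(0)\cosh\theta-\psi_{2\ell+1}(0)\cosh t\Big)\le-\tfrac34\,\omega\delta. \tag{5}$$

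On $\Gamma_g$, let $F_{xx'}=\xi^{h(x,x')}$. This is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\xi\\ \xi&1\end{smallmatrix}\right)$, so $F\succeq0$. Hence the matrix
$$Z_{xx'}=(-1)^{|x|+|x'|}\,\mu^{-2\ell}\,(A^\ell FA^\ell)_{xx'}$$
is PSD.

Suppose that $h=h(x,x')\le g-2\ell$. By Lemma 5(ii), $x$ and $x'$ have lifts at distance $h$ in the covering tree. Walks of length $\ell$ from the two lifts end at distance at most $g$ from each other. By Lemma 5(i), that distance equals the Hamming distance of their images. The computation on the tree therefore applies, and $Z_{xx'}=(-1)^h\psi_{2\ell}(h)$. In particular, $|Z_{xx'}|\le\xi^h$.

If instead $h(x,x')>g-2\ell$, then $|Z_{xx'}|\le(s/\mu)^{2\ell}\xi^{g-4\ell}$, which is at most $\xi^r$ for large $g$.

Finally, $s\psi_{2\ell}(1)=\mu\psi_{2\ell+1}(0)$. By (4), $\langle Z,S_g\rangle/c_g$ is therefore the left side of (5). ■

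### 5.3 Analysis

The next theorem allows some rows to be left out, which will be needed in Section 6.

**Theorem 7** *Let $D\ge s+1$ and $r=\lceil\log_qD\rceil$, and let $g$ be sufficiently large. Let $J$ be a set containing all but at most $\omega\delta c_g/(8(s+1))$ vertices of $\Gamma_g$. Then every PSD matrix $P$ indexed by $J$ with at most $Dc_g$ nonzero entries satisfies*
$$\|P-(S_g)_{J,J}\|_F\ge\tfrac14\,\omega^{3/2}\delta\,e^{-rt}\sqrt{c_g}.$$

**Proof** Take $Z$ from Lemma 6, with $g\ge r$, and let $Z'$ and $S'$ be the restrictions of $Z$ and $S_g$ to $J$. Omitting one vertex removes at most $2(s+1)$ nonzero terms from $\langle Z,S_g\rangle$, each of absolute value at most 1. Thus $\langle Z',S'\rangle\le-\frac12\omega\delta c_g$. Since $\langle Z',P\rangle\ge0$,
$$\langle Z',P-S'\rangle\ge\tfrac12\,\omega\delta c_g. \tag{6}$$

The support $\Omega$ of $P-S'$ has at most $2Dc_g\le2q^rc_g$ entries. By Lemma 5(ii), each vertex has at most $\frac32q^j$ vertices at Hamming distance $j\le r$. Since $q\xi^2=e^{2t}$,
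$$\sum_{(x,x')\in\Omega}Z_{xx'}^2\le\frac32c_g\sum_{j=0}^re^{2jt}+2c_g\,e^{2rt}\le\frac{4c_g\,e^{2rt}}{\omega}.$$
Applying the Cauchy–Schwarz inequality to (6) proves the theorem. ■

For $\kappa_*<\kappa<\infty$ we always choose
$$t=\theta+\frac1r\min\Big\{1,\ \frac{\log q}4-\frac\theta2\Big\}.$$
Then $\omega\ge1-e^{-2\theta}$, $\delta\ge\sqrt\lambda\,(t-\theta)$ and $e^{-rt}\ge e^{-1-\theta}D^{-\tau}$. Consequently,
$$\frac{\omega\delta}{8(s+1)}\ge\frac1{C\log D},\qquad \frac14\,\omega^{3/2}\delta e^{-rt}\ge\frac{D^{-\tau}}{C\log D}. \tag{7}$$

**Proof of Theorem 1** (a) Use Theorem 3. If $\kappa<\kappa_*$, then $\theta>\frac12\log q$, so $\delta_r=0$ for a fixed large $r$. If $\kappa=\kappa_*$, let $\eta\to0$ and then $r\to\infty$.

*Upper bounds in (b) and (c).* Let $D'=\min\{D,\eta^{-1/4}\}$. If $D'<3q^2$, take $P=0$ and enlarge $C$. Otherwise apply Theorem 2 with the largest even $r$ such that $3q^r\le D'$. Then $q^r>D'/(3q^2)$ and $q^{3r}\eta\le\eta^{1/4}$. Moreover, $2\beta_r\le C(D')^{-\tau}/\log D'$ if $\lambda>0$, and $2\beta_r\le C(\log D')^{-2}$ if $\lambda=0$. Both upper bounds follow.

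*Lower bounds in (b) and (c).* Apply Theorem 7 with $J$ the whole vertex set. In (b), use (7). In (c), take $t=1/(4r)$. Then $\omega\ge t$ and $\delta\ge t^2/4$, so the bound has order $r^{-7/2}$. In both cases, choose $g$ so large that $\|L_g-S_g\|$ is less than $\eta$ and less than half of this bound. ■

The lower bounds also hold for any prescribed block size $k$. Use $L_g\otimes I_k$, and apply the scalar bound to the $k$ corresponding principal submatrices of $P$.

## 6. Lower Bounds for Kernel Matrices

So far the clusters and bases were fixed. We now let the repair replace them. Let $\mathcal M(D)$ be the set of symmetric $n\times n$ matrices
$$X+R,\qquad X=W'L'W'^T+\Lambda, \tag{8}$$
subject to the following conditions:

- $W'$ is block diagonal for an arbitrary partition, with $n_a\times k_a$ blocks of arbitrary ranks;
- $L'$ is symmetric, and the sum of $k_ak_b$ over its nonzero blocks is at most $Dn$;
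- $\Lambda$ is diagonal and $\operatorname{rank}R\le D$.

This class contains every MEKA representation that uses at most $Dn$ numbers, with or without a diagonal shift and a dense low-rank correction.

### 6.1 Reclustering and Low-rank Corrections

**Lemma 8** *Let $\kappa_*<\kappa<\infty$, and let $D\ge s+1$ be an integer. Choose $g$ sufficiently large, and then $M$ sufficiently large. Let $\bar S$ be the direct sum of $M$ copies of $S_g$, and let $n=Mc_g$. If $X$ is as in (8) and has at most $D$ negative eigenvalues, then every $R$ of rank at most $D+1$ satisfies*
$$\|X+R-\bar S\|\ge\frac{D^{-\tau}}{C\log D}.$$

**Proof** Let $\epsilon=\|X+R-\bar S\|$, let $\alpha$ be the value of the nonzero off-diagonal entries of $\bar S$, and put $H=2(s^2+1)$. Call a cluster *thin* if $k_a<n_a/H$, and let $\Theta$ be the union of the thin clusters.

We first bound $|\Theta|$. Greedily choose $U\subseteq\Theta$ with pairwise graph distances at least 3 and $|U|\ge2|\Theta|/H$. Choose one neighbor of each vertex of $U$, and call the resulting set $U'$. Then $\bar S_{U,U'}=\alpha I$ and $\Lambda_{U,U'}=0$. The matrix $(X+R)_{U,U'}$ thus has rank at most $|\Theta|/H+D+1$, and the Eckart–Young theorem gives
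$$\epsilon^2n\ge\alpha^2\big(|\Theta|/H-D-1\big). \tag{9}$$

Delete the rows and columns in $\Theta$. What remains of $X$ has at most $D_1n$ nonzero entries, where $D_1=H^2D+1$. Apply Theorem 7 and (7) with $4D_1$ in place of $D$. They allow a fraction $\rho\ge1/(C\log D)$ of the vertices to be omitted, and they give an error of at least $\epsilon_1\sqrt{c_g}$, where $\epsilon_1\ge D^{-\tau}/(C\log D)$.

If $|\Theta|>\rho n/4$, then for large $M$ inequality (9) gives $\epsilon^2\ge\alpha^2\rho/(8H)$, which implies the claim. So assume $|\Theta|\le\rho n/4$.

Call a copy of $\Gamma_g$ *good* if it lost at most $\rho c_g$ vertices and its rows in what remains of $X$ have at most $4D_1c_g$ nonzero entries. At least $M/2$ copies are good. Join two good copies if a remaining nonzero entry of $X$ connects them. This graph has degree at most $4D_1c_g$, so it has a proper coloring with $\chi=4D_1c_g+1$ colors.

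On the remaining vertices of one color class, both $X$ and $\bar S$ are block diagonal, with one block per copy. By interlacing, at most $D$ of the blocks of $X$ fail to be PSD. By Theorem 7, each of the other blocks differs from the block of $\bar S$ by at least $\epsilon_1\sqrt{c_g}$ in Frobenius norm. The $D+1$ largest singular values of the difference come from at most $D+1$ blocks. Applying the Eckart–Young theorem in each class and summing, we get
$$\epsilon^2n\ge\big(M/2-\chi(2D+1)\big)\,\epsilon_1^2c_g .$$
Since $\chi$ does not depend on $M$, this gives $\epsilon\ge\epsilon_1/2$ for large $M$. ■

### 6.2 Shift-invariant Kernels

**Theorem 9** *Fix integers $s\ge11$ and $m\ge1$, and let $\tau=\log3/\log(s-1)$. There is a constant $C=C(s,m)$ such that the following hold for every integer $D\ge s+1$ and every $\eta>0$.*

*(a) There are a smooth, Lipschitz, positive definite shift-invariant kernel and $n=cm$ data points with these properties. MEKA, run with the optimal k-means partition into $c$ clusters, rank one per cluster and a suitable threshold, stores $n+(s+1)c$ numbers and has relative Frobenius error at most $\eta$. Every PSD matrix $\tilde G\in\mathcal M(D)$ satisfies*
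$$\|\tilde G-G\|_F\ge\frac{D^{-\tau}}{C\log D}\,\|G\|_F .$$

*(b) For the Gaussian kernel, and likewise for the Laplacian kernel, there are data points and a scale parameter $\gamma>0$ with these properties. Write $G^\circ=G-e^{-\gamma}\mathbf 1\mathbf 1^T$. The sum of a rank-one matrix and a matrix with $s+1$ nonzero entries per row approximates $G$ within $\eta\|G^\circ\|_F$. Every PSD matrix $\tilde G\in\mathcal M(D)$ satisfies*
$$\|\tilde G-G\|_F\ge\frac{D^{-\tau}}{C\log D}\,\|G^\circ\|_F .$$

**Proof** Take $\kappa=4$. Then $\theta=\log3$, and $\tau<1/2$ because $q\ge10$. Let $\bar A$ be the adjacency matrix of $M$ disjoint copies of $\Gamma_g$, and let $c=Mc_g$. Then $\bar S=\frac58(I+a\bar A)$ with $a=3/(10\sqrt q)$. Below, $o(1)$ refers to $g\to\infty$ and is uniform in $M$.

Let $a'=\sin(\pi a/2)$, so that $a'<1/(2\sqrt q)$. By Lemma 5(iii), removing the negative eigenvalues of $I+a'\bar A$ changes each row by $o(1)$ in Euclidean norm. The same is true after rescaling to unit diagonal. Call the resulting correlation matrix $\Sigma_0$.

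Let $\sigma\in\{\pm1\}^c$ be the sign pattern of a centered Gaussian vector with covariance $\Sigma_0$, and let $\Sigma=\mathbb E\,\sigma\sigma^T$. By the arcsine identity, $\Sigma_{uv}=\frac2\pi\arcsin(\Sigma_0)_{uv}$. For large $g$, the off-diagonal entries of $\Sigma_0$ lie in $[-\frac12,\frac12]$, where $\arcsin$ is Lipschitz. Hence
$$\text{every row of }\ \Sigma-(I+a\bar A)\ \text{ has Euclidean norm }o(1). \tag{10}$$
In particular, $1\le\|\Sigma\|\le2$ for large $g$.

(a) Let $\phi=\frac\pi2(\mathbf 1-\sigma)$, and define $K(x,x')=\mathbb E\cos(\phi^T(x-x'))$ on $\mathbb R^c$. This kernel is smooth, Lipschitz, positive definite and shift-invariant. On the standard basis vectors, $K(e_u,e_v)=\Sigma_{uv}$. Take $m$ copies of each $e_u$ as the data, so that $G=\Sigma\otimes\mathbf 1_m\mathbf 1_m^T$.

The optimal k-means partition groups equal points. Every block of $G$ is constant, so the rank-one bases and the sampled least-squares fits in MEKA are exact. By (10), thresholding the kernel values between centers at $a/2$ keeps exactly the diagonal and the edges of the graph, and the relative error is $o(1)$.

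Now let $\tilde G=X+R\in\mathcal M(D)$ be PSD. Then $X$ has at most $D$ negative eigenvalues. Restrict to one copy of each data point, and apply Lemma 8 with $Dm$ in place of $D$, after scaling by $5/8$. Together with (10), this gives
$$\|\tilde G-G\|_F\ge\Big(\frac{D^{-\tau}}{C\log D}-o(1)\Big)\sqrt c.$$
Since $\|G\|_F\le2m\sqrt c$, the claim follows on choosing $g$ and then $M$ large.

(b) Here $n=c$. For the Gaussian kernel, choose points with Gram matrix $\Sigma/2$, so that $\|x_u-x_v\|_2^2=1-\Sigma_{uv}$. For the Laplacian kernel, take $x_u=(\Pr[\sigma=w]\,w_u)_{w\in\{\pm1\}^c}$, so that $\|x_u-x_v\|_1=1-\Sigma_{uv}$. In both cases $G_{uv}=e^{-\gamma(1-\Sigma_{uv})}$. For $\gamma\le1$,
$$\gamma^{-1}e^{\gamma}G^\circ=\Sigma+\gamma Q,\qquad |Q_{uv}|\le\Sigma_{uv}^2 .$$
The norm $\|\cdot\|$ of this matrix lies between 1 and 4, and its distance from $I+a\bar A$ is at most $2\gamma+o(1)$. So $e^{-\gamma}\big(\mathbf 1\mathbf 1^T+\gamma(I+a\bar A)\big)$ is the required approximation when $\gamma$ is small and $g$ is large.

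If $\tilde G=X+R\in\mathcal M(D)$ is PSD, then $\gamma^{-1}(e^\gamma\tilde G-\mathbf 1\mathbf 1^T)$ is a positive multiple of $X$ plus a matrix of rank at most $D+1$. Lemma 8 gives
$$\gamma^{-1}e^\gamma\,\|\tilde G-G\|\ge\frac{D^{-\tau}}{C\log D}-2\gamma-o(1).$$
Choosing $\gamma$ small, and then $g$ and $M$ large, completes the proof. ■

In part (a), the clustering, the bases and the fitted link matrix are all exact, and thresholding is as accurate as we please. The whole loss is caused by the positivity constraint.

## 7. Conclusions and Discussions

For fixed sparsity and a fixed finite bound on the condition number, and for small thresholding error, we have determined the worst-case error of a sparse PSD repair up to a constant factor. No fill-in is needed up to the threshold $\kappa_*$. Beyond it the error has order $D^{-\tau}/\log D$, and one Chebyshev polynomial is optimal. Three questions remain open.

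**Smaller instances.** The number of vertices of $\Gamma_g$ is at least doubly exponential in $g$. Our results therefore limit guarantees that are uniform in the number of clusters, and they do not predict the error on a given data set. We do not know whether the exponent $\tau$ is attained with $c$ polynomial in $D$.

**The remaining exponents.** For $\kappa=\infty$, the power of $1/\log D$ lies between $2$ and $7/2$. For finite $\kappa>\kappa_*$, we have not found the exact exponent of the fill-in needed to reach error $O(\eta)$.

**Fixed kernels.** The kernel in Theorem 9(a) depends on the instance. Theorem 9(b) uses the standard kernels, but in high dimension, at small $\gamma$, and with error relative to $G^\circ$. We have not proved a comparable bound for the Gaussian kernel relative to $\|G\|_F$. Every positive entrywise power of a Gaussian kernel matrix is PSD, and this extra structure may permit a cheaper repair.
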